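# Choosing the clock: characterising time series via path characteristic functions of order $\sqrt{2N}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The path characteristic function (PCF) determines the law of a time series when unitary matrices of all orders are available, whereas the discriminator of PCF-GAN uses a single order $m$. On an equally spaced grid with $N$ steps, a polynomial identity forces $m>N/2$. We show that this cost is an artefact of the time channel. If the time gaps have distinct subset sums, as they do for almost every grid, the least order that determines all laws is $\sqrt{2N}+O_d(1)$, where $d$ is the dimension. For laws with an exponential moment, we locate it among three consecutive integers that do not depend on $d$. No grid does better: below this order, all unitary features of a scalar series solve a common linear differential equation, which yields distinct smooth densities with the same PCF. An arbitrarily small change of the time channel thus reduces the required order from linear to square root in $N$.

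## 1 Introduction

The PCF of a random path is the expectation of its development into the unitary group $U(m)$. Lou, Li and Ni [9] built the discriminator of PCF-GAN on the resulting distance, the PCFD. They show that two distinct laws are separated at *some* order $m$, which may depend on the pair. An implementation has to fix $m$ in advance, and their experiments use $m=10$ for series of length up to 200.

The construction has a second ingredient that can be chosen. Before development, the series is interpolated linearly and given a time channel, or *clock*. The clock carries no information about the data, and any increasing sequence of times may be used. We ask how much the choice matters: **what is the least order that determines the law of a series with $N$ steps, when the clock is chosen well?**

Our contributions are:

- an upper bound $\sqrt{2N}+O_d(1)$ for an explicit full-measure set of clocks, with no assumption on the laws;
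- a matching lower bound for every clock, which for scalar series comes from counting the coefficients of a plane curve of degree $m$;
- a proof that, for the same full-measure set, order two already separates all atomic laws.

**Related work.** Characteristicity over all orders is due to Chevyrev and Lyons [4], whose proof uses polynomial identities in matrix Lie algebras. Li, Lyu, Ni and Tao [7] restrict the development to tridiagonal antisymmetric matrices, again of unbounded size. Other work treats normalised signature moments [5], the large-order limit [3] and filtrations [12]. We know of no earlier sublinear bound on a single order, and Example 2.3 shows that none can hold on the uniform grid. The benefit of irregular times is reminiscent of alias-free sampling [10].

We borrow four techniques: eigenvalue perturbation [6], adiabatic elimination of fast modes [2], the Shizuta–Kawashima condition for partial damping [11], and Lipshitz's dimension count for finding annihilating operators [8]. Apart from standard perturbation theory, the versions we need are proved below.

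## 2 Preliminaries

### 2.1 Unitary feature of a time series

Fix a grid $0=t_0<\dots<t_N$ with gaps $\tau_j=t_j-t_{j-1}$. We identify a series $x_0=0,x_1,\dots,x_N\in\mathbb R^d$ with its velocities
$$v=(v_1,\dots,v_N)\in V:=(\mathbb R^d)^N,\qquad v_j=(x_j-x_{j-1})/\tau_j .$$
For a matrix-valued function $H$ on $\mathbb R^d$, put
$$\mathcal U_H(v)=e^{i\tau_1H(v_1)}\cdots e^{i\tau_NH(v_N)}.$$
A *pencil* of order $m$ is an affine map $H:\mathbb R^d\to\mathbb C^{m\times m}$. Linear maps $M:\mathbb R^{1+d}\to\mathfrak u(m)$ correspond to Hermitian pencils through $M(1,u)=iH(u)$. Then $\mathcal U_H(v)$ is the unitary feature of the time-augmented linear interpolation.

As in [9], the PCF of order $m$ is $\Phi_X(H)=\mathbb E\,\mathcal U_H(X)$. For a distribution $\mathcal M$ on Hermitian pencils,
$$\mathrm{PCFD}^2_{\mathcal M}(X,Y)=\mathbb E_{H\sim\mathcal M}\|\Phi_X(H)-\Phi_Y(H)\|_{\rm HS}^2 .$$

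### 2.2 Characteristic order of a grid

**Definition 2.1.** A finite signed measure $\mu$ on $V$ is *$m$-null* if $\int\mathcal U_H\,d\mu=0$ for all Hermitian pencils of order $m$. Let $m^*$ be the least order at which the PCF determines every law on $V$. Let $m^*_{\exp}\le m^*$ be the least order at which it separates all laws with an *exponential moment*, meaning $\mathbb E e^{c|v|}<\infty$ for some $c>0$.

Padding pencils with zeros shows that an $m$-null measure is null at all smaller orders.

**Definition 2.2.** The grid is *dissociated* if the $2^N$ subset sums of $\tau_1,\dots,\tau_N$ are distinct.

This excludes only finitely many hyperplanes. It holds almost surely for Poisson sampling times, and it holds for
$$\tau_j=1+\delta\,2^{-j},\qquad 0<\delta\le1. \tag{1}$$

**Example 2.3 (Uniform grid).** The Amitsur–Levitzki theorem [1] states that
$$\sum_{\pi\in S_{2m}}\operatorname{sgn}(\pi)\,Y_{\pi(1)}\cdots Y_{\pi(2m)}=0$$
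for all $m\times m$ matrices. Suppose that the gaps are equal and $N\ge2m$. Arrange $2m$ distinct velocities by a uniformly random even permutation, and set the remaining velocities to zero. Using odd permutations instead gives a different law with the same PCF of order $m$. Hence $m^*_{\exp}>N/2$.

## 3 The sharp order of the path characteristic function

Set
$$m_N=\min\Big\{m:\binom m2\ge N\Big\},\qquad k_d=(d+1)\big(\lfloor d/2\rfloor+1\big).$$

**Theorem 3.1 (Sharp order).** *On every dissociated grid and in every dimension $d$,*
$$m_N-2\le m^*_{\exp}\le m_N,\qquad m_N-2\le m^*\le m_N+k_d .$$
*In particular, $|m^*_{\exp}-\sqrt{2N}|<2$ and $m^*=\sqrt{2N}+O_d(1)$. The lower bounds hold on every grid.*

We state the two directions separately.

### 3.1 Characteristicity at a single order

**Theorem 3.2.** *Let the grid be dissociated and let $N\le\binom m2$. A finite signed measure $\mu$ on $V$ vanishes in each of the following cases:*

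- **(E)** *$\mu$ is $m$-null and $|\mu|$ has an exponential moment;*
- **(G)** *$\mu$ is $(m+k_d)$-null.*

The proof occupies Appendices A and B. At high frequency, the development splits into branches, each of which assigns an eigenvalue to every step. Dissociation separates these branches. We follow one that uses the $p$-th eigenvalue on a block of about $p$ steps. Perturbing a triangular pencil then reveals $p$ moments of the velocities in that block, and one further eigenvalue resolves the remaining finite ambiguity. The total capacity is $1+2+\dots+(m-1)=\binom m2$. In case (G), the $k_d$ additional dimensions damp the tails.

### 3.2 An obstruction for every clock

**Theorem 3.3.** *On any grid, suppose that*

*(a) $d=1$ and $N\ge m(m+3)/2$, or*

*(b) $Nd>(d+1)m^2$.*

*Then there is a non-zero linear differential operator $L$ on $V$, with real polynomial coefficients, such that $L\,\mathcal U_H=0$ for every pencil $H$ of order $m$. Every non-empty open subset of $V$ supports a non-zero $m$-null measure $f\,dv$ with $f\in C_c^\infty$.*

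The proof is in Appendix C.1. Taking $H=0$ gives $\int f=0$. After normalisation, $f^+$ and $f^-$ are therefore mutually singular, compactly supported laws with the same PCF. Also, a small multiple of $f$ can be added to any non-degenerate Gaussian density without changing its PCF of order $m$.

*Proof of Theorem 3.1.* The upper bounds are Theorem 3.2. If $m=m_N-3\ge1$, then $m(m+3)/2=\binom{m_N-1}2-1<N$, so Theorem 3.3(a) applies. For $d>1$, place its two laws in the first coordinate. Finally, $m_N=\big\lceil\tfrac12+\sqrt{2N+1/4}\,\big\rceil$. ∎

Unlike the obstruction in Example 2.3, this one cannot be realised by finitely many paths on a dissociated grid.

**Proposition 3.4.** *On a dissociated grid, the PCF of order two separates all purely atomic laws, for every $N$ and $d$.*

The proof is in Appendix C.2.

## 4 Choosing the clock in PCF-GAN

**Corollary 4.1.** *Let the grid be dissociated, and let $\mathcal M$ have full support at some order $m\ge m_N$. Then $\mathrm{PCFD}_{\mathcal M}$ is a metric on laws with an exponential moment. It metrises weak convergence among laws supported in any fixed compact set. If $m\ge m_N+k_d$, it is a metric on all laws.*

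*Proof.* The PCF is continuous in $H$, so zero distance implies equal PCFs, and Theorem 3.2 applies. By dominated convergence, the PCFD is continuous under weak convergence. Laws on a compact set form a weakly compact space, on which a continuous metric induces the same topology. ∎

For equally spaced data, it suffices to replace the time channel by (1), leaving the observations unchanged. Table 1 gives the resulting bounds. Its first three lengths are those of the datasets in [9].

**Table 1.** Proved bounds on $m^*_{\exp}$, in any dimension.

| Steps $N$ | Uniform clock needs at least | Every clock needs at least | Sufficient with a dissociated clock |
|---|---|---|---|
| 20 | 11 | 6 | 7 |
| 24 | 13 | 6 | 8 |
| 200 | 101 | 19 | 21 |
| 1000 | 501 | 44 | 46 |

Order 10 fails on the uniform clock for $N\ge20$, and on every clock for $N\ge65$. With a dissociated clock, it separates laws with an exponential moment for $N\le45$. These statements concern the PCFD itself. The full PCF-GAN first applies a learned embedding, which may supply further information.

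## 5 Conclusion & Broader impact

**Conclusion.** The order needed by the PCF depends on the arithmetic of the time gaps. It is at least linear in $N$ for equal gaps, and it is $\sqrt{2N}+O_d(1)$ for almost all gaps. The latter is optimal.

**Limitation and future work.** We do not determine which of the three values $m^*_{\exp}$ takes, or whether the term $k_d$ is needed. Our results concern identifiability and give no rate. Indeed, the PCFD is continuous in the grid, so a tiny perturbation separates the laws of Example 2.3 only slightly. For $d\ge2$, the sharp lower bound uses series confined to a line, and the constant for absolutely continuous laws may be smaller.

**Broader impact.** This work is theoretical, and we report no experiments. It identifies when a zero population loss certifies that a generator has learned the correct law.

---

Appendix A splits the PCF into spectral branches. Appendix B uses one branch to prove Theorem 3.2. Appendix C proves Theorem 3.3 and Proposition 3.4. Matrix norms below are operator norms.

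## A Spectral branches of the PCF

Assume the hypotheses of Theorem 3.2. Index $\mathbb C^m$ by $0,\dots,m-1$, and write $e_{pq}$ for the matrix units. Choose real numbers $a_0,\dots,a_{m-1}$ such that the frequencies
$$\omega_{\mathbf p}=\sum_j\tau_ja_{p_j},\qquad \mathbf p\in\{0,\dots,m-1\}^N,$$
are distinct. This is possible because dissociation makes each difference of two frequencies a non-zero linear form in $a$. In particular, the $a_p$ are distinct. Put $\Lambda=\operatorname{diag}(a_p)$.

Let $\rho=\min\{m,\lfloor d/2\rfloor+1\}$, and let $R$ consist of $\rho$ columns of the unitary Fourier matrix of order $m$. The orthogonal projection $\Pi=RR^*$ has all diagonal entries equal to $\rho/m$. Define
$$\gamma_\varepsilon(u)=0\ \text{ in case (E)},\qquad \gamma_\varepsilon(u)=\frac{|u|^2}{1+\varepsilon|u|^2}\ \text{ in case (G)}.$$
For a pencil $E$ of order $m$, set
$$H_\varepsilon(u)=\Lambda/\varepsilon+E(u)+i\gamma_\varepsilon(u)\Pi,\qquad w(v)=\exp\Big(-\frac\rho m\sum_j\tau_j\gamma_0(v_j)\Big).$$
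In both cases, $w|\mu|$ has an exponential moment.

### A.1 Damping the tails

**Lemma A.1.** *For Hermitian $E$ and $\varepsilon>0$, we have $\int\mathcal U_{H_\varepsilon}\,d\mu=0$.*

*Proof.* Case (E) is immediate. In case (G), put
$$\hat u=\begin{pmatrix}0\\u\end{pmatrix},\quad \Omega=\begin{pmatrix}0&u^\top\\u&0\end{pmatrix},\quad \Gamma=\hat u^\top\otimes R,\quad W=(\mathrm{Id}+i\sqrt\varepsilon\,\Omega)\otimes\mathrm{Id}_\rho .$$
Since $\Omega^2\hat u=|u|^2\hat u$ and $\hat u^\top\Omega\hat u=0$, we have $\Gamma W^{-1}\Gamma^*=\gamma_\varepsilon(u)\Pi$. For $K>0$, consider the pencil
$$G_K(u)=\begin{pmatrix}i(\Lambda/\varepsilon+E(u))&K\Gamma\\-K\Gamma^*&-K^2W\end{pmatrix}.$$
Its order is at most $m+k_d$, its linear part is anti-Hermitian, and $G_K+G_K^*\le0$.

For anti-Hermitian $B$ and any complex $A$, we have $\|e^{\tau(A+B)}\|\le e^{\tau\|A\|}$. Hence $\int\prod_je^{\tau_jG_K(v_j)}d\mu$ is an entire function of the constant coefficient of the pencil. It vanishes when that coefficient is anti-Hermitian, and therefore always.

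Fix $u$ and $\xi\in\mathbb C^m$. Let $y(t)=e^{itH_\varepsilon(u)}\xi$ and $y_K=(y,-W^{-1}\Gamma^*y/K)$. Then $G_Ky_K=(y',0)$, so $y_K'-G_Ky_K=O(1/K)$ on bounded intervals. Since $e^{tG_K}$ is a contraction, Duhamel's formula gives $e^{tG_K}(\xi,0)\to(y(t),0)$ as $K\to\infty$. Apply this to each of the $N$ factors and use dominated convergence. ∎

**Lemma A.2.** *In case (G), for each $E$ in a dense set of Hermitian pencils there is $c>0$ such that*
$$\|\mathcal U_{H_\varepsilon}(v)\|\le\exp\Big(-c\sum_j\gamma_\varepsilon(v_j)\Big)$$
*for all sufficiently small $\varepsilon>0$, uniformly in $v$.*

*Proof.* Call a Hermitian matrix *observable* if it has no eigenvector in $\ker\Pi$. This is an open condition. Write $E(u)=E_0+B(u)$ with $B$ linear.

We claim that, for almost every $B$, the matrix $\sigma\Lambda+B(u)$ is observable for all real $(\sigma,u)\ne0$. This is clear if $\rho=m$. It also holds for $u=0$, because $\Pi_{pp}>0$. Otherwise, normalise $|u|=1$. The tuples $(\sigma,u,\lambda,\mathbb C\xi)$ with $\lambda\in\mathbb R$ and $0\ne\xi\in\ker\Pi$ form a manifold of real dimension $d-1+2(m-\rho)$. For each tuple, the equation $B(u)\xi=(\lambda-\sigma\Lambda)\xi$ imposes $2m-1$ independent real conditions on $B$. The semi-algebraic set of bad $B$ thus has codimension at least $2\rho-d>0$.

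Fix a good $B$, and put
$$n=1/\varepsilon+|u|,\qquad Y=(\Lambda/\varepsilon+E(u))/n,\qquad g=\gamma_\varepsilon(u)/n\in[0,1].$$
For small $\varepsilon$, all these $Y$ lie in a fixed compact set of observable matrices. If $|\xi|=1$ and $y(t)=e^{t(iY-g\Pi)}\xi$, then
$$|y(1)|^2=1-2g\int_0^1|\Pi y(t)|^2dt .$$
The integral is positive, since otherwise the orbit would span a non-zero $Y$-invariant subspace of $\ker\Pi$. By compactness, it is at least some $c_0>0$, uniformly in $Y,g,\xi$. Thus $\|e^{iY-g\Pi}\|\le e^{-c_0g}$. For $\varepsilon\le\tau_j$, it follows that
$$\|e^{i\tau_jH_\varepsilon(u)}\|\le e^{-c_0g\lfloor\tau_jn\rfloor}\le e^{-c_0\tau_j\gamma_\varepsilon(u)/2}.$$
Multiplying over $j$ completes the proof. ∎

### A.2 Separating the branches

For a small complex matrix $X$, let $\lambda_p(X)$ be the eigenvalue of $\Lambda+X$ near $a_p$, and let $P_p(X)$ be its spectral projection. Both are holomorphic, and $\lambda_p(X)=a_p+X_{pp}+O(\|X\|^2)$. With $X_j=\varepsilon\big(E(v_j)+i\gamma_\varepsilon(v_j)\Pi\big)$, define
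$$F_{\mathbf p}(\varepsilon,E;v)=P_{p_1}(X_1)\cdots P_{p_N}(X_N)\exp\Big(\frac i\varepsilon\sum_j\tau_j\big(\lambda_{p_j}(X_j)-a_{p_j}\big)\Big).$$
For fixed $v$, this is holomorphic near $\varepsilon=0$, jointly in $\varepsilon$ and the complex pencil $E$.

**Lemma A.3.** *Every Taylor coefficient of $F_{\mathbf p}$ at $(\varepsilon,E)=(0,0)$ has $\mu$-integral zero.*

*Proof.* Write $F_{\mathbf p}=\sum_n\varepsilon^nF_{\mathbf p,n}$. Each coefficient has the form
$$F_{\mathbf p,n}=w(v)\exp\Big(i\sum_j\tau_jE(v_j)_{p_jp_j}\Big)\times(\text{a polynomial in }v\text{ and }E). \tag{2}$$

Fix a Hermitian $E$, taken from the dense set of Lemma A.2 in case (G). On a complex disc $|\varepsilon|\le c(1+|v|)^{-4}$, the $X_j$ are small. The quantities $\|X_j\|^2/|\varepsilon|$ and $\gamma_\varepsilon(v_j)-\gamma_0(v_j)$ are bounded there, so $\|F_{\mathbf p}\|\le Cw(v)$. On the disc of half the radius, Cauchy's estimate gives
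$$\Big\|F_{\mathbf p}-\sum_{n<k}\varepsilon^nF_{\mathbf p,n}\Big\|\le C_k\,w(v)\,|\varepsilon|^k(1+|v|)^{4k}.$$

For small $\varepsilon>0$, this applies throughout $|v|\le\log^2\varepsilon$. In that region, $\mathcal U_{H_\varepsilon}=\sum_{\mathbf p}e^{i\omega_{\mathbf p}/\varepsilon}F_{\mathbf p}$.

The complementary region contributes $O(\varepsilon^k)$ to $\int\mathcal U_{H_\varepsilon}d\mu$, for every $k$. This follows from unitarity and the exponential moment in case (E), and from Lemma A.2 in case (G). By (2), it also contributes $O(\varepsilon^k)$ to each $\int F_{\mathbf p,n}d\mu$. Lemma A.1 now yields
$$\sum_{n<k}\varepsilon^n\sum_{\mathbf p}e^{i\omega_{\mathbf p}/\varepsilon}\int F_{\mathbf p,n}\,d\mu=O(\varepsilon^k).$$
A trigonometric polynomial that tends to zero at infinity is identically zero. As the frequencies are distinct, induction on $n$ gives $\int F_{\mathbf p,n}d\mu=0$.

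By (2) and the exponential moment of $w|\mu|$, this integral is holomorphic in $E$ on a tube around the Hermitian pencils. It vanishes on a dense set of them, hence on the whole tube. Differentiating under the integral at $E=0$ proves the lemma. ∎

## B Proof of characteristicity

Suppose, for a contradiction, that the measure $\mu$ in Theorem 3.2 is non-zero.

### B.1 Choosing the blocks

**Lemma B.1.** *There are a linear form $\ell$ on $\mathbb R^d$ and integers $0=c_0<\dots<c_s=N$, with $s\le m-1$, having the following property. Put*
$$I_p=\{c_{p-1}+1,\dots,c_p\},\qquad\Delta(v)=\prod_{p=1}^{s-1}\ell(v_{c_p+1}-v_{c_p}).$$
*Then $\Delta\mu$ is non-zero and is carried by the set $\mathcal G$ of those $v$ for which*

*(i) $\ell$ is injective on the set $\{v_1,\dots,v_N\}$;*

*(ii) for each $p$, the velocities $v_j$ with $j\in I_p$ take at most $p$ distinct values.*

*Proof.* For each $v$, almost every $\ell$ satisfies (i). By Fubini's theorem, some $\ell$ satisfies (i) for $|\mu|$-almost every $v$.

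Let $J(v)=\{j<N:v_j\ne v_{j+1}\}$, and let $\mathcal J_0$ be the non-empty family of values that $J(v)$ takes with positive $|\mu|$-measure. Given $c_{p-1}$ and $\mathcal J_{p-1}$, proceed as follows.

- If no member of $\mathcal J_{p-1}$ has $p$ elements above $c_{p-1}$, stop with $s=p$ and $c_s=N$.
- Otherwise, let $c_p$ be the least integer such that some member has $p$ elements in $(c_{p-1},c_p]$. Put $\mathcal J_p=\{J\in\mathcal J_{p-1}:c_p\in J\}$, which is non-empty by minimality.

Whenever the second alternative occurs, $\binom{p+1}2\le c_p<N\le\binom m2$. Hence $s\le m-1$.

Up to a $|\mu|$-null set, $\Delta(v)\ne0$ exactly when $J(v)\in\mathcal J_{s-1}$, and this event has positive measure. By construction, such a set $J(v)$ has at most $p-1$ elements in $(c_{p-1},c_p)$ for every $p$. This gives (ii). ∎

The measure $\mu'=w\Delta\mu$ is thus non-zero, is carried by $\mathcal G$, and has an exponential moment.

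### B.2 Statistics carried by one branch

Let $\nu_p=\sum_{j\in I_p}\tau_j\delta_{v_j}$ be the occupation measure of the $p$-th block. For $1\le q\le n\le p\le s$, put
$$b_{qnp}=\prod_{q\le k\le p,\ k\ne n}(a_n-a_k)^{-1}\ne0 .$$
With $h$ ranging over the functions $1,u^1,\dots,u^d$, define
$$\Psi_{p,q,h}(v)=\sum_{n=q}^pb_{qnp}\int h\,\ell^{\,p-q}\,d\nu_n,\qquad
\Xi_p(\eta;v)=\sum_{n=1}^pb_{1np}\int\frac{\ell^{\,p}}{a_n-a_0-\eta\ell}\,d\nu_n .$$
Write $\Psi$ and $\Xi$ for the real vectors with these components. Let $\mathcal F$ be the countable set of Taylor coefficients at $\eta=0$ of all monomials $\Xi^\beta$. Its members are polynomials in $v$.

**Lemma B.2.** *For every multi-index $\alpha$ and every $f\in\mathcal F$, we have $\int\Psi^\alpha f\,d\mu'=0$.*

*Proof.* Take the branch $\mathbf p$ with $p_j=n$ for $j\in I_n$. Let $S=\sum_{p=0}^{m-2}e_{p,p+1}$, and consider
$$E(u)=\ell(u)(\kappa'S+\eta'e_{00})+Z(u),\qquad Z(u)=\sum_{p,q,h}z_{p,q,h}\,h(u)\,e_{pq}+\sum_pz_p\,e_{p0}.$$
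In the variables $\kappa=\varepsilon\kappa'$ and $\eta=\varepsilon\eta'$,
$$\Lambda+X_j=T(v_j)+\varepsilon\big(Z(v_j)+i\gamma_\varepsilon(v_j)\Pi\big),\qquad T(u)=\Lambda+\ell(u)(\kappa S+\eta e_{00}).$$
The matrix $T(u)$ is upper triangular, and its eigenvalues $a_1,\dots,a_{m-1}$ are constant. Hence $\lambda_{p_j}(X_j)-a_{p_j}$ is divisible by $\varepsilon$, and $F_{\mathbf p}$ is holomorphic in $(\varepsilon,\kappa,\eta,z)$ near zero. The change of variables sends distinct monomials to distinct monomials. By Lemma A.3, all Taylor coefficients in the new variables also integrate to zero.

Let $Q_n(u)$ be the spectral projection of $T(u)$ for $a_n$, where $n\ge1$. The first-order formula for a simple eigenvalue gives
$$F_{\mathbf p}\big|_{\varepsilon=0}=Q_{p_1}(v_1)\cdots Q_{p_N}(v_N)\exp\Big(i\sum_j\tau_j\operatorname{tr}\big[Q_{p_j}(v_j)\big(Z(v_j)+i\gamma_0(v_j)\Pi\big)\big]\Big).$$

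Write $\tilde a_0=a_0+\eta\ell(u)$, and $\tilde a_k=a_k$ for $k\ge1$. Solving the bidiagonal eigenvector equations gives
$$Q_n(u)_{qp}=(\kappa\ell(u))^{p-q}\prod_{q\le k\le p,\ k\ne n}(a_n-\tilde a_k)^{-1}\qquad(q\le n\le p),$$
and all other entries vanish. The matrix $Q_n$ is the product of its $n$-th column $\mathrm{col}_n$ and its $n$-th row $\mathrm{row}_n$. These satisfy
$$\mathrm{row}_n(u)\,\mathrm{col}_n(u')=1,\qquad\mathrm{row}_n(u)\,\mathrm{col}_{n+1}(u')=\frac{\kappa\,\ell(u'-u)}{a_{n+1}-a_n}.$$
Also, $\operatorname{tr}(Q_n\Pi)=\rho/m+O(\kappa)$. The $(1,s)$ entry of $F_{\mathbf p}|_{\varepsilon=0}$ is therefore a non-zero constant times
$$\kappa^{s-1}\,\Delta\,w\,(1+O(\kappa))\exp\Big(i\sum_{p,q,h}\kappa^{p-q}z_{p,q,h}\Psi_{p,q,h}+i\sum_p\kappa^pz_p\,\Xi_p\Big),$$
where the factor $1+O(\kappa)$ does not involve $z$. Extract a monomial in $z$, then the lowest power of $\kappa$ that accompanies it, and finally a power of $\eta$. Up to non-zero constants, this produces every function $w\Delta\Psi^\alpha f$. ∎

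### B.3 From moments to fibres

The components of $\Psi$ have high degree, so their moments need not determine a measure. We localise first.

**Lemma B.3.** *For every $f\in\mathcal F$, the push-forward of $f\mu'$ under $\Psi$ is zero.*

*Proof.* Let $\Sigma(v)=\sum_j\tau_j\ell(v_j)^2=\sum_p\int\ell^2d\nu_p$. On $\mathcal G$, the measure $\nu_1$ is a single atom, so $\int\ell^2d\nu_1=(\int\ell\,d\nu_1)^2/t_{c_1}$. For $p\ge2$, the difference $\int\ell^2d\nu_p-\int\ell^2d\nu_{p-1}$ is a linear combination of the $\Psi_{p,p-1,h}$. Thus $\Sigma$ agrees on $\mathcal G$ with a polynomial in $\Psi$.

Since $\sqrt\Sigma\le C|v|$, the function
$$\zeta\longmapsto\int\cos(\zeta\sqrt\Sigma)\,\Psi^\alpha f\,d\mu'$$
is holomorphic on a strip around $\mathbb R$. Its Taylor series at zero vanishes by Lemma B.2, so the function vanishes. Uniqueness of the cosine transform gives
$$\int_{\{\Sigma\le r\}}\Psi^\alpha f\,d\mu'=0\qquad\text{for all }r\text{ and }\alpha .$$

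On $\{\Sigma\le r\}$, every $\ell(v_j)$ is bounded, so $|\Psi|\le C_r(1+|v|)$. The push-forward of $1_{\{\Sigma\le r\}}f\mu'$ therefore has an exponential moment. All its moments vanish, so it is zero. Let $r\to\infty$. ∎

**Lemma B.4.** *Each fibre $\mathcal G_y=\mathcal G\cap\Psi^{-1}(y)$ is finite, and $\Xi(\eta;\cdot)$ is injective on it for all sufficiently small real $\eta\ne0$.*

*Proof.* Suppose that $y$ and the first $p-1$ blocks of $v\in\mathcal G_y$ are given. Since $b_{qpp}\ne0$, these data determine
$$\int h\,\ell^k\,d\nu_p\qquad(0\le k\le p-1,\ h\text{ affine}). \tag{3}$$
In particular, they determine the moments of $\ell_*\nu_p$ up to order $p$. Write $\ell_*\nu_p=\sum_{r=1}^n\sigma_r\delta_{x_r}$, with distinct $x_r$, positive $\sigma_r$ and $n\le p$.

First, the numbers (3) and the measure $\ell_*\nu_p$ determine the block. By (i), each $x_r$ comes from a single atom $u_r$ of $\nu_p$. The Vandermonde system
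$$\sum_r\sigma_rx_r^k\,u_r=\int u\,\ell^k\,d\nu_p\qquad(0\le k<n)$$
determines the $u_r$. By dissociation, the weight $\sigma_r$ determines the set $\{j\in I_p:v_j=u_r\}$.

Second, only finitely many measures $\ell_*\nu_p$ are possible. There are finitely many choices of $n$ and the weights. For each choice, the system $\sum_r\sigma_rx_r^k=\mathrm{const}$, $1\le k\le n$, has non-zero Jacobian at every solution with distinct $x_r$. Bézout's theorem leaves finitely many such solutions. Induction on $p$ shows that $\mathcal G_y$ is finite.

Now let $v\ne v'$ lie in $\mathcal G_y$, and let $I_p$ be the first block on which they differ. They share the numbers (3), so $\ell_*\nu_p\ne\ell_*\nu'_p$. These two finitely supported measures agree in their moments up to order $p$, and hence differ in a higher moment. Consequently,
$$\Xi_p(\eta;v)-\Xi_p(\eta;v')=b_{1pp}\sum_{k\ge0}\frac{\eta^k}{(a_p-a_0)^{k+1}}\int\ell^{\,p+k}\,d(\nu_p-\nu_p')$$
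is a non-zero convergent power series. It has no zeros in a punctured neighbourhood of $0$, and there are only finitely many pairs $v,v'$. ∎

*Proof of Theorem 3.2.* Write $\mu'=\theta|\mu'|$ with $|\theta|=1$, and disintegrate $|\mu'|$ over $\Psi$ into probability measures $\pi_y$. For almost every $y$, the measure $\pi_y$ is carried by the finite set $\mathcal G_y$. By Lemma B.3, we may also assume that $\int f\theta\,d\pi_y=0$ for all $f$ in the countable set $\mathcal F$.

Fix such a $y$. Summing the Taylor series gives
$$\int\Xi(\eta;\cdot)^\beta\,\theta\,d\pi_y=0$$
for all $\beta$, on an interval of $\eta$ around zero that depends only on $y$. By Lemma B.4, we can choose $\eta$ in this interval so that polynomials in $\Xi(\eta;\cdot)$ interpolate every function on $\mathcal G_y$. Hence $\theta\pi_y=0$, which is impossible for a probability measure $\pi_y$. ∎

## C The lower bound and atomic laws

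### C.1 Proof of Theorem 3.3

Put $G=iH$. Subtracting a constant scalar matrix from $G$ multiplies $\mathcal U_H$ by a constant, so we may assume that $\operatorname{tr}G(0)=0$.

There is a real polynomial $\chi(\theta,\lambda,u)$, monic of degree $m$ in $\lambda$, with a parameter $\theta\in\mathbb C^D$ and $D<Nd$, such that every $\det(\lambda-G(u))$ equals $\chi(\theta,\lambda,u)$ for some $\theta$.

- In case (a), the coefficient of $\lambda^{m-k}$ has degree at most $k$ in $u$. Take the coefficients of these polynomials as parameters. One of them vanishes by the trace condition, so $D=\sum_{k=1}^m(k+1)-1=m(m+3)/2-1$.
- In case (b), take the $D=(d+1)m^2$ matrix entries of the pencil.

Where $G(u)$ has simple spectrum,
$$e^{\tau G(u)}=\sum_{\lambda:\ \chi(\theta,\lambda,u)=0}\frac{\operatorname{adj}(\lambda-G(u))}{\partial_\lambda\chi(\theta,\lambda,u)}\,e^{\tau\lambda}.$$
The entries of the adjugate have degree less than $m$ in $(\lambda,u)$. Near a point where all $G(v_j)$ have simple spectrum, each entry of $\mathcal U_H$ is therefore a linear combination, with constant coefficients, of functions
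$$g_\phi=\phi(v,\boldsymbol\lambda)\,\mathcal D^{-1}e^{\sum_j\tau_j\lambda_j},\qquad\mathcal D=\prod_j\partial_\lambda\chi(\theta,\lambda_j,v_j).$$
Here $\lambda_j=\lambda_j(v_j)$ is a local root of $\chi$, and $\phi$ ranges over a fixed finite set of monomials.

Implicit differentiation gives $\nabla\lambda_j=-\nabla_u\chi/\partial_\lambda\chi$. By induction, for $|\alpha|\le k$,
$$\partial_v^\alpha g_\phi=R_{\alpha,\phi}(v,\theta,\boldsymbol\lambda)\,\mathcal D^{-2k-1}e^{\sum_j\tau_j\lambda_j}.$$
The polynomial $R_{\alpha,\phi}$ is real, has degree $O(k)$, and depends neither on the pencil nor on the choice of roots. Reduce it modulo the monic relations $\chi(\theta,\lambda_j,v_j)=0$. Its degree in each $\lambda_j$ becomes less than $m$, while its degree in $\theta$ remains $O(k)$.

Now require that
$$\sum_{|\alpha|\le k}l_\alpha(v)\,R_{\alpha,\phi}(v,\theta,\boldsymbol\lambda)=0\qquad\text{for all }\phi,$$
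identically in $\theta$ and $\boldsymbol\lambda$. This is a system of $O(k^D)$ homogeneous linear equations over the field $\mathbb R(v)$, in $\binom{k+Nd}{Nd}$ unknowns $l_\alpha$. Since $D<Nd$, it has a non-zero solution for large $k$. Clear denominators and set $L=\sum_\alpha l_\alpha\partial_v^\alpha$.

Then $L\,\mathcal U_H(v)=0$ whenever all $G(v_j)$ have simple spectrum. Such pairs $(G,v)$ are dense, so the identity holds everywhere.

Finally, let $O\subset V$ be open and non-empty. The formal transpose $L^t$ does not vanish on $O$, so $f=L^t\psi\ne0$ for some real $\psi\in C_c^\infty(O)$. Integration by parts gives $\int\mathcal U_Hf\,dv=0$ for every $H$. ∎

### C.2 Proof of Proposition 3.4

Let $\mu$ be purely atomic and $2$-null. Choose a linear form $\ell$ that is injective on the countable set of velocities occurring in its atoms. For $c\in\mathbb R$, put
$$H_c(u)=\begin{pmatrix}\ell(u)-c&1\\1&c-\ell(u)\end{pmatrix}.$$
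The function $t\mapsto\int\mathcal U_{tH_c}d\mu$ vanishes identically. It is an absolutely convergent trigonometric series with frequencies
$$\varphi_{v,\sigma}(c)=\sum_j\sigma_j\tau_j\sqrt{1+(\ell(v_j)-c)^2},\qquad\sigma\in\{\pm1\}^N,$$
where $v$ ranges over the atoms.

The functions $c\mapsto\sqrt{1+(x-c)^2}$ are linearly independent for distinct real $x$, as their branch points differ. An identity $\varphi_{v,+}\equiv\varphi_{v',\sigma}$ therefore forces
$$\sum_j\tau_j\delta_{v_j}=\sum_j\sigma_j\tau_j\delta_{v'_j}.$$
Comparing total masses shows that all $\sigma_j=+1$, and dissociation then gives $v=v'$.

By analyticity, for all but countably many $c$ the frequency $\varphi_{v,+}(c)$ occurs only once. Its coefficient is $\mu(\{v\})$ times a product of top spectral projections of the matrices $H_c(v_j)$. These projections have positive entries, so the product is non-zero. Hence $\mu(\{v\})=0$ for every $v$. ∎
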